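# The Exact Price of Fixed Features in Label Shift Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification is the task of estimating the class proportions of an unlabeled test set under label shift. The SELSE procedure of Chow attains the semiparametric efficiency bound by averaging functions that it tunes to a pilot estimate from the test set. Many other quantifiers average features chosen before any test data arrive. We determine how well such features can replace the tuning step when the relative class weights may move by a factor $\kappa$.

With two classes, the best $k$ features inflate the efficient variance, in the worst case, by exactly $((1+Z_k)/(1-Z_k))^2$, where $Z_k$ is a Zolotarev number. With a fixed number $m+1$ of classes, order $(\log\kappa\,\log(1/\varepsilon))^m$ features are necessary and sufficient for inflation $1+\varepsilon$. Both results hold even if the features are designed with the true class densities in hand. As $m\to\infty$, the number of posterior-based features needed is $\Theta(m^D)$ for an explicit integer $D\approx\frac14\sqrt\kappa\log(4/\varepsilon)$, and knowing the densities still leaves $m^{\Omega(\log(1/\varepsilon))}$. SELSE averages only $m$ functions.

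## 1 Introduction

### 1.1 Label Shift / Quantification

A quantifier receives labeled samples from each of $m+1$ classes and an unlabeled test sample from a mixture of those classes. Its job is to estimate the mixing proportions $\pi$. Chow [2022] derives the semiparametric efficiency bound for this problem and attains it with SELSE, an Adjusted Classify & Count (ACC) quantifier that averages $m$ functions over the test set.

Lemma 2.3 of that thesis shows that these functions are forced, up to an affine map. They form the score of a mixture whose weights depend on the unknown $\pi$. SELSE therefore inspects the test set, fits new functions, and only then takes averages.

It would be convenient to fit once. If $k$ features are fixed in advance, a test set can be replaced by $k$ running sums. These can be added across sites or time periods, and the test points can be discarded. Taking $k>m$ lets the quantifier choose the best linear combinations afterwards. How large must $k$ be to come close to SELSE?

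### 1.2 Existing Quantifiers and Bounds

Fixed features underlie ACC [Forman, 2008], its probabilistic version PACC [Bella et al., 2010], HDy [González-Castro et al., 2013] and BBSE [Lipton et al., 2018]. Dussap et al. [2023] give error bounds for distribution feature matching with a general feature map. Gribonval et al. [2021] study learning from feature averages more broadly.

Hall and Titterington [1984] approach a Cramér–Rao bound for mixture proportions through increasingly fine histograms. Vaz et al. [2019] compute the variance of ACC for an arbitrary function and prove a minimax rate. Tian et al. [2023] identify the influence functions of regular estimators with moment-matching equations. Tasche [2021] shows numerically that the loss from matching one fixed moment varies with the prevalence. We know of no earlier quantitative lower bound that holds for every choice of $k>m$ features.

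### 1.3 Our Contribution

We give such lower bounds, together with matching constructions. For two classes we find the exact minimax loss for every $k$. For any fixed number of classes we find the required number of features up to a constant factor. For many classes we show that polynomials of the posterior probabilities are optimal among features computed from the posterior, and that the optimal loss is a staircase function of $\log k/\log m$.

Several tools are borrowed. The upper bounds adapt the Chebyshev analysis of conjugate gradients [Daniel, 1967], Zolotarev shifts for rational Krylov methods [Druskin et al., 2009], and dyadic localization for high-contrast problems [Cohen et al., 2023]. The lower bounds use dimension-counting and alternation arguments from the theory of widths [Pinkus, 1985], and the pattern matrix method [Sherstov, 2011].

## 2 Methodology

We first fix notation. We then define the quantifiers under study and describe two families of features.

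### 2.1 Notation

The classes are $0,\dots,m$, and their densities $\mathbf p=(p_0,\dots,p_m)$ are linearly independent. Let $\mathbb S\subset\mathbb R^{m+1}$ be the probability simplex, and write $p_a=\sum_y a_yp_y$. Moments under $p_y$ and $p_\pi$ carry the subscripts $y$ and $\pi$.

We observe $\tau n$ test points from $p_\pi$ and $(1-\tau)\pi_y^{\rm tr}n$ training points from each $p_y$, all independent. Here $\tau\in(0,1)$, and $\pi,\pi^{\rm tr}$ have positive entries. Variances are asymptotic as $n\to\infty$ with everything else fixed. Put
$$w_y(\pi)=\frac{\pi_y}{\tau}+\frac{\pi_y^2}{(1-\tau)\pi_y^{\rm tr}},\qquad \gamma(\pi)=\frac{w(\pi)}{\sum_y w_y(\pi)}.$$
SELSE estimates the score of the mixture $p_{\gamma(\pi)}$. Every interior point $\gamma$ of $\mathbb S$ arises from some $\pi$: solve $w_y=t\gamma_y$ for each $\pi_y$, and increase $t$ until the solutions sum to one.

Fix an interior reference point $\beta\in\mathbb S$ and a number $\kappa>1$. The test proportions that we guard against are
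$$\Delta_\kappa=\big\{\pi:\ w(\pi)\propto(b_y\beta_y)_y\ \text{ for some } b\in[1,\kappa]^{m+1}\big\}.$$
Every compact set of interior proportions lies in such a set. For $m=1$, every compact interval of interior proportions is one. Finally, let $\eta_y=\beta_yp_y/p_\beta$ be the reference posterior, and let $z_b(x)=\langle b,x\rangle$ for $x\in\mathbb S$.

### 2.2 Fixed-Feature Quantifiers

A **feature space** $F$ is a finite-dimensional subspace of $L^2(p_\beta)$. Write $F^+$ for its sum with the constants. An **$F$-quantifier** is a regular, asymptotically linear estimator
$$\tilde\pi-\pi=\widehat{\mathbb E}^{\rm te}[\psi]+\sum_y\widehat{\mathbb E}^{\rm tr}_y[\psi_y]+o_P(n^{-1/2}),$$
where the influence functions are centered and the coordinates of $\psi$ lie in $F^+$. Regularity is with respect to shifts of $\pi$ and bounded tilts $p_y(1+th)$ of the class densities.

Thus the test set enters, to first order, only through its feature averages. The quantifier may combine those averages in a way that depends on $\pi$, and it may use all the training data. For a function $f$, define
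$$\mathrm{AV}(f)=\frac1\tau\mathrm{Var}_\pi[f]+\sum_y\frac{\pi_y^2}{(1-\tau)\pi_y^{\rm tr}}\mathrm{Var}_y[f].$$

**Lemma 2.1 (Best Variance from Given Features).** *For $c\in\mathbb R^{m+1}$, the smallest asymptotic variance of $\sqrt n\,c^\top(\tilde\pi-\pi)$ among $F$-quantifiers is*
$$V_F(c)=\min\{\mathrm{AV}(f):\ f\in F^+,\ \mathbb E_y[f]=c_y\ \text{for all }y\},$$
*provided that these constraints are feasible for every $c$. Otherwise no $F$-quantifier exists.*

We set $V_F(c)=\infty$ when the constraints are infeasible. Minimizing over all $f\in L^2(p_\beta)$ gives the efficiency bound $V(c)$ of Chow [2022, Lemmas 2.1 and 2.3, Theorem 3.7]. The **inflation** of $F$ is
$$\rho(F,\mathbf p)=\sup_{\pi\in\Delta_\kappa}\ \sup_{c\text{ nonconstant}}\frac{V_F(c)}{V(c)}.$$

We consider two ways of choosing $k$ features. **Posterior features** are $\Phi\circ\eta$, where $\Phi$ is a fixed space of bounded functions on $\mathbb S$. This is the usual pipeline, granted a perfect classifier. **Oracle features** may depend on $\mathbf p$ in any way, so they cover any fixed limit of features learned from training data. Define
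$$\rho_k^{\rm post}=\inf_{\dim\Phi\le k}\ \sup_{\mathbf p}\rho(\Phi\circ\eta,\mathbf p),\qquad \rho_k^{\rm or}=\sup_{\mathbf p}\ \inf_{\dim F\le k}\rho(F,\mathbf p).$$
The suprema range over all covariate spaces, and $\rho_k^{\rm or}\le\rho_k^{\rm post}$. Let $k^{\rm post}(\varepsilon)$ and $k^{\rm or}(\varepsilon)$ be the least $k$ for which the respective quantity is at most $1+\varepsilon$.

### 2.3 Two Families of Features

The **polynomial features** of degree $D\ge1$ are the polynomials in $\eta$ of degree at most $D$. Apart from constants, they have dimension $\binom{m+D}{D}-1$. The case $D=1$ is PACC with the true posterior. Put
$$\alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

For two classes we use the Zolotarev number
$$Z_k=\min_{\sigma_1,\dots,\sigma_k>0}\ \max_{\kappa^{-1/2}\le\sigma\le\kappa^{1/2}}R(\sigma)^2,\qquad R(\sigma)=\prod_{i=1}^k\frac{\sigma-\sigma_i}{\sigma+\sigma_i}.$$
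We need the following classical facts [Akhiezer, 1990, §§50–51; Beckermann and Townsend, 2017, §3]. The minimizing $\sigma_i$ are distinct. The minimizing $R$ takes the values $\pm\sqrt{Z_k}$ with alternating signs at $k+1$ points of the interval. Moreover, $Z_k\le4\exp(-9.8\,k/\log(4\kappa))$.

With $\theta_i=\sigma_i^2$, the **Zolotarev features** are
$$\frac{\theta_i\eta_1}{\eta_0+\theta_i\eta_1},\qquad i=1,\dots,k.$$
They are the outputs of a single classifier under $k$ different prior odds.

**Lemma 2.2 (Guarantees for the Two Families).** *For every $\mathbf p$:*

*(a) The polynomial features of degree $D$ have inflation at most $\coth^2(D\alpha)$.*

*(b) If $m=1$, the Zolotarev features have inflation at most $\big(\frac{1+Z_k}{1-Z_k}\big)^2$.*

The proofs of all lemmas are in the Appendix.

## 3 Theoretical Results

First, we reduce lower bounds on inflation to an approximation problem on the simplex. Second, we state the main results. Third, we prove them by choosing three different measures on the simplex.

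### 3.1 Intermediate Results

A **contrast** is a nonzero linear function $g(x)=\langle v,x\rangle$ with $g(\beta)=0$. For a finite measure $\mu$ on $\mathbb S$ and a linear space $\mathcal F$ of functions, define
$$e(\mathcal F;\mu,b,g)^2=\inf_{f\in\mathcal F}\frac{\int(g-z_bf)^2z_b^{-1}\,d\mu}{\int g^2z_b^{-1}\,d\mu}.$$
This is the squared relative error in approximating the score direction $g/z_b$. It does not change when $b$ is rescaled.

**Lemma 3.1 (From Approximation Error to Variance).** *Fix $\mu$, a finite set $\mathcal G$ of contrasts that are nonzero in $L^2(\mu)$, and $0<\delta'<\delta<1$. There is a $\mathbf p$ on $\mathbb S\cup\{*\}$, with $\eta(x)=x$ on $\mathbb S$, that has the following property. For a feature space $F$, let*
$$F_*=\{f|_{\mathbb S}:\ f\in F^+,\ f(*)=0\},$$
*so that $\dim F_*\le\dim F$. If $e(F_*;\mu,b,g)\ge\delta$ for some $b\in[1,\kappa]^{m+1}$ and $g\in\mathcal G$, then $\rho(F,\mathbf p)\ge(1-\delta'^2)^{-1}$.*

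These class distributions are linearly independent and share an atom, so they satisfy the information and overlap conditions B1 and B2 of Chow [2022]. If $\mu$ has finite support, they live on a finite alphabet.

For a finite measure $\nu$ on $\mathbb S$, let $\mathbb E^b$ denote expectation under the probability measure proportional to $z_b^{-1}d\nu$.

**Lemma 3.2 (A Dimension Count).** *Suppose that $\nu$ gives no mass to the zero set of some contrast. Let $W\subset L^\infty(\nu)$ have finite dimension greater than $k$. Suppose that each nonzero $u\in W$ admits a $b\in[1,\kappa]^{m+1}$ with*
$$\mathbb E^b[u]^2>\delta^2\,\mathbb E^b[u^2].$$
*Then $\rho_k^{\rm or}\ge(1-\delta^2)^{-1}$.*

### 3.2 Main Results

**Theorem 3.3 (Two Classes).** *For $m=1$, every $\kappa>1$ and every $k\ge1$,*
$$\rho_k^{\rm or}=\rho_k^{\rm post}=\left(\frac{1+Z_k}{1-Z_k}\right)^2.$$

The Zolotarev features are therefore exactly minimax, and knowing the densities does not improve the worst case. For $k=1$ the value is the classical Kantorovich constant $(\kappa+1)^2/(4\kappa)$. It exceeds one for every finite $k$.

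**Theorem 3.4 (A Fixed Number of Classes).** *For all $m\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$,*
$$\left(\frac{\log\kappa\,\log(1/\varepsilon)}{14m(m+5)}\right)^m\le k^{\rm or}(\varepsilon)\le k^{\rm post}(\varepsilon)\le C_m\big(\log\kappa\,\log(1/\varepsilon)\big)^m,$$
*where $C_m$ depends only on $m$.*

Each additional class costs one more power of both logarithms. The next result describes what happens when the classes are numerous.

**Theorem 3.5 (Many Classes).** *Fix $\kappa>1$ and an integer $D\ge1$. Let $m\to\infty$ with $k=o(m^{D+1})$.*

*(a) We have $\liminf\rho_k^{\rm post}\ge\coth^2(D\alpha)$. Consequently, for each fixed $\varepsilon>0$,*
$$k^{\rm post}(\varepsilon)=\Theta(m^{D_\varepsilon}),\qquad D_\varepsilon=\big\lceil\alpha^{-1}\operatorname{arsinh}(\varepsilon^{-1/2})\big\rceil.$$

*(b) For $D\le2$, we also have $\liminf\rho_k^{\rm or}\ge\coth^2(D\alpha)$. For every $D$ and $\kappa\ge2$,*
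$$\liminf\rho_k^{\rm or}\ge\max\Big\{1+17^{-2D},\ \frac{\kappa-1}{D\,2^{D+2}}\Big\}.$$

Part (a) and Lemma 2.2 give a staircase. Once there are enough features for the polynomials of degree $D$, no choice of posterior features improves on them until $k$ reaches order $m^{D+1}$. In particular, $o(m^2)$ features offer no worst-case gain over PACC, even with an oracle.

Part (b) shows that oracle features also need $m^{\Omega(\log(1/\varepsilon))}$ dimensions. It further shows that, with any fixed polynomial budget, the limiting inflation still grows linearly in $\kappa$.

### 3.3 Proof of Main Results

**Proof of Theorem 3.3.** The upper bound is Lemma 2.2(b).

For the lower bound, identify $\mathbb S$ with $[0,1]$ through its second coordinate $x$. After rescaling, $b=(1,\theta)$ with $\theta\in[1/\kappa,\kappa]$, and $z_b$ becomes $z_\theta(x)=1-x+\theta x$. Take $G$, $C$, $\delta_k$ and the nodes $x_0<\dots<x_k$ from Lemma 6.1. Let $\nu$ give $x_j$ the mass
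$$\nu_j=\frac{\prod_{i=1}^kz_{\theta_i}(x_j)}{\prod_{l\ne j}|x_l-x_j|}.$$

A $k$-th divided difference annihilates polynomials of degree less than $k$. Hence $f\mapsto\sum_j(-1)^j\nu_jf(x_j)$ annihilates each $1/z_{\theta_i}$. Apply this functional to the function in Lemma 6.1(iii), and use $C(x_j)=(-1)^j$. This gives
$$\mathbb E^b[(-1)^j]=G(\theta).\tag{1}$$

We claim that every function $u$ on the nodes satisfies
$$\max_\theta|\mathbb E^b[u]|\ge\delta_k\|u\|_\infty.\tag{2}$$
Suppose not. Rescale $u$ so that $\|u\|_\infty=1$ and $u(x_{j_0})=(-1)^{j_0}$ for some $j_0$. By (1) and Lemma 6.1(i), the function
$$\theta\longmapsto\sum_{j\ne j_0}\frac{\nu_j\,\big((-1)^j-u(x_j)\big)}{z_\theta(x_j)}$$
has strictly alternating signs at $k+1$ points, and hence at least $k$ zeros. But it is a nonzero polynomial of degree at most $k-1$ divided by a positive function. This contradiction proves (2).

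Since $\mathbb E^b[u^2]\le\|u\|_\infty^2$, the inequality required by Lemma 3.2 holds for every $\delta<\delta_k$, with $W=\mathbb R^{k+1}$. A contrast vanishes only at $x=\beta_1$. If that point is a node, move the node slightly; the strict inequality survives by compactness of the unit sphere of $W$. Letting $\delta\uparrow\delta_k$ gives
$$\rho_k^{\rm or}\ge\frac1{1-\delta_k^2}=\Big(\frac{1+Z_k}{1-Z_k}\Big)^2.\qquad\blacksquare$$

**Proof of Theorem 3.4.** *Upper bound.* Consider the vectors $d=(1,2^{i_1},\dots,2^{i_m})$ with integers $|i_y|\le\lceil\log_2\kappa\rceil$. For each $b\in[1,\kappa]^{m+1}$, one of them satisfies $b_y/(b_0d_y)\in[1,2]$ for all $y$.

For each $d$, include the polynomials of degree $D$ in the reweighted posterior $(d_y\eta_y/\langle d,\eta\rangle)_y$. Apply Lemma 2.2(a) with range $2$ and reference proportional to $(d_y\beta_y)_y$. The inflation is at most
$$1+\sinh^{-2}\!\big(D\log(3+2\sqrt2)\big)\le1+e^{-2D}.$$
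Take $D=\lceil\frac12\log(1/\varepsilon)\rceil$. The number of features is at most $(2\lceil\log_2\kappa\rceil+1)^m\binom{m+D}{m}$.

*Lower bound.* Let $\nu$ be the Dirichlet law with all parameters equal to $a=1/(m+1)$. In the log-odds coordinates $\ell_y=\log(x_y/x_0)$, its density is $\varphi(\ell)\propto\prod_{y=0}^mx_y^a$.

Put $L=\log\kappa$, and take $b=(1,e^{s_1},\dots,e^{s_m})$ with $s\in[0,L]^m$. Shifting $\ell$ by $s$ replaces $x_y$ by $b_yx_y/z_b(x)$. Since $(m+1)a=1$, we get $\varphi(\ell+s)\propto\varphi(\ell)/z_b(x)$. Therefore
$$\mathbb E^b[u]=\int u(\ell)\,\varphi(\ell+s)\,d\ell.\tag{3}$$

The Dirichlet integral gives the Fourier transform
$$\widehat\varphi(\omega)=\prod_{y=0}^m\frac{\Gamma(a+i\omega_y)}{\Gamma(a)},\qquad\omega_0=-\sum_{y\ge1}\omega_y.$$
For real $t$, the product formula for $\Gamma$ gives
$$\Big|\frac{\Gamma(a)}{\Gamma(a+it)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{t^2}{(j+a)^2}\Big)\le e^{|t|/a}\prod_{j\ge1}\Big(1+\frac{t^2}{j^2}\Big)\le e^{(m+5)|t|}.$$
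Thus $|\widehat\varphi(\omega)|^2\ge\varepsilon$ whenever
$$\max_{y\ge1}|\omega_y|\le\Omega:=\frac{\log(1/\varepsilon)}{2m(m+5)}.$$

Let $W$ consist of the real trigonometric polynomials in $\ell$ that have period $L$ in each coordinate and angular frequencies in this cube. Then $\dim W\ge(L\Omega/7)^m$. For $u\in W$, let $\|u\|^2$ be the mean of $u^2$ over a period.

Average (3) over $s\in[0,L]^m$. By Parseval's identity, the average of $\mathbb E^b[u]^2$ is at least $\varepsilon\|u\|^2$. The average of $\mathbb E^b[u^2]$ equals $\|u\|^2$. So some $b$ has $\mathbb E^b[u]^2\ge\varepsilon\,\mathbb E^b[u^2]$.

Lemma 3.2, with $\delta^2\uparrow\varepsilon$, gives $\rho_k^{\rm or}\ge(1-\varepsilon)^{-1}>1+\varepsilon$ for all $k<\dim W$. $\blacksquare$

**Proof of Theorem 3.5.** Both parts use the same points of $\mathbb S$. Fix an integer $r\ge1$ and $\zeta\in(0,1/2]$, and let $M=\lfloor m/(r+1)\rfloor$. Label $(r+1)M$ of the classes $1,\dots,m$ by pairs $(l,i)$ with $0\le l\le r$ and $i\in[M]$. For $\mathbf i=(i_0,\dots,i_r)\in[M]^{r+1}$, put
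$$x(\mathbf i)=\zeta\,\mathbf e_{(0,i_0)}+\frac{1-\zeta}{r}\sum_{l=1}^r\mathbf e_{(l,i_l)}.$$
Class $0$ is unused, so we may choose $v_0$ to enforce $g(\beta)=0$. Every nonzero function of $i_0$ is therefore the restriction of a contrast.

Given signs $\sigma=(\sigma_{l,i})$, set $b_{(l,i)}=\kappa$ when $l\ge1$ and $\sigma_{l,i}=-1$. Set all other coordinates of $b$ to one. At $x(\mathbf i)$ we then have
$$z_b=1+hj,\qquad h=\frac{(1-\zeta)(\kappa-1)}r,\qquad j=\#\{l\ge1:\sigma_{l,i_l}=-1\}.$$
Below, $\sigma$ is uniformly random, so $j\sim\mathrm{Bin}(r,1/2)$ for each $\mathbf i$.

*Part (b).* Take $r=D$, and let $\mu$ be uniform on the points $x(\mathbf i)$. Define
$$g_\sigma(\mathbf i)=\sigma_{0,i_0},\qquad\chi_\sigma(\mathbf i)=\prod_{l=0}^D\sigma_{l,i_l}.$$
Let $\mathcal F$ have dimension at most $k$. Write $e_\sigma=e(\mathcal F;\mu,b,g_\sigma)$, and let $f_\sigma\in\mathcal F$ attain this error. Since $z_b\ge1$ and $f_\sigma$ is an orthogonal projection in $L^2(z_b\mu)$,
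$$\int f_\sigma^2\,d\mu\le\int z_bf_\sigma^2\,d\mu\le\int z_b^{-1}d\mu\le1.$$
Cauchy–Schwarz gives
$$\int\chi_\sigma\,(g_\sigma/z_b-f_\sigma)\,d\mu\le e_\sigma\int z_b^{-1}d\mu.\tag{4}$$

The variables $\chi_\sigma(\mathbf i)$ are orthonormal as functions of $\sigma$. Hence the projection of $\chi_\sigma$ onto $\mathcal F$ in $L^2(\mu)$ has expected squared norm at most $k/M^{D+1}$. Averaging (4) over $\sigma$ yields
$$\max_\sigma e_\sigma\ge\frac{S'-\sqrt{k/M^{D+1}}}{S},\qquad S=\mathbb E\frac1{1+hj},\qquad S'=\mathbb E\frac{(-1)^j}{1+hj}.$$
The square root tends to zero. By Lemma 3.1,
$$\liminf\rho_k^{\rm or}\ge\big(1-(S'/S)^2\big)^{-1}.$$

It remains to estimate $S'/S$. As $\zeta\downarrow0$, it tends to $1/t$ for $D=1$ and to $1/(2t^2-1)$ for $D=2$, where $t=(\kappa+1)/(\kappa-1)=\cosh\alpha$. Both limits equal $1/\cosh(D\alpha)$, which proves the first assertion.

For general $D$, take $\zeta=1/2$ and $\kappa\ge2$, so that $h\ge1/(2D)$. Then $S\le1$, and
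$$S'=2^{-D}\prod_{l=1}^D\frac{lh}{1+lh}\ge2^{-D}\frac{D!}{(3D)^D}\ge17^{-D}.$$
Also $S\ge2^{-D}$ and $S-S'\le2\,\mathbb P(j\text{ odd})/h=1/h$. Hence
$$1-(S'/S)^2\le2(1-S'/S)\le\frac{2^{D+1}}h=\frac{D\,2^{D+2}}{\kappa-1}.$$
These two estimates prove the second assertion.

*Part (a).* Fix $0<\delta<\delta_1<1/\cosh(D\alpha)$. By Chebyshev's theorem, a polynomial $q$ of degree at most $D$ with $q(0)=1$ satisfies $\max_{[1,\kappa]}|q|\ge1/\cosh(D\alpha)$. Choose $r$ large and $\zeta$ small, independently of $m$, so that every such $q$ satisfies $\max_{0\le j\le r}|q(1+hj)|\ge\delta_1$.

Linear programming duality gives a function $\psi$ on $\{0,\dots,r\}$ with
$$\mathbb E[\psi(j)j^l]=0\quad(0\le l<D),\qquad\mathbb E\frac{|\psi(j)|}{1+hj}=1,\qquad\mathbb E\frac{\psi(j)}{1+hj}\ge\delta_1.\tag{5}$$
By symmetry, $\psi(j)$ has conditional mean zero given any fewer than $D$ of its $r$ signs.

Let $\Phi$ have dimension at most $k$. Let $\mathcal F$ be the restriction of $\Phi$ and the constants to the points $x(\mathbf i)$. Let $\mathcal F_i\subset\mathcal F$ consist of the functions that vanish outside the slice $\{i_0=i\}$. These subspaces are linearly independent, so for some $i$,
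$$\dim\mathcal F_i\le(k+1)/M=o(M^D).$$
Fix this slice. We claim that, for large $m$, some $\sigma$ satisfies
$$\min_{f\in\mathcal F_i}\ \max_{\text{slice}}|1-z_bf|>\delta.\tag{6}$$

Otherwise, choose for each $\sigma$ an $f_\sigma\in\mathcal F_i$ with $|1-z_bf_\sigma|\le\delta$ on the slice. Then $|f_\sigma|\le2$. Put $\psi_\sigma(\mathbf i)=\psi(j)$, and take inner products under the uniform measure on the slice. By (5),
$$\mathbb E\langle\psi_\sigma,f_\sigma\rangle\ge\delta_1-\delta.\tag{7}$$

On the other hand, $\mathbb E[\psi_\sigma(\mathbf i)\psi_\sigma(\mathbf i')]$ vanishes unless $\mathbf i$ and $\mathbf i'$ agree in at least $D$ of their last $r$ coordinates. It is always at most $\mathbb E\psi^2$ in absolute value. For each $\mathbf i$, the fraction of such $\mathbf i'$ is at most $\binom rDM^{-D}$. Thus every unit vector $f$ satisfies
$$\mathbb E\langle\psi_\sigma,f\rangle^2\le\binom rDM^{-D}\,\mathbb E\psi^2.$$
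Summing over an orthonormal basis of $\mathcal F_i$ bounds the left side of (7) by
$$2\Big(\dim\mathcal F_i\cdot\binom rDM^{-D}\,\mathbb E\psi^2\Big)^{1/2}=o(1).$$
This contradiction proves (6).

Fix such a $\sigma$. By duality, there is a signed measure $\lambda$ on the slice that annihilates $\mathcal F_i$ and satisfies
$$\int z_b^{-1}d\lambda>\delta\int z_b^{-1}d|\lambda|.$$
The kernel of restricting $\mathcal F$ to the remaining points is $\mathcal F_i$. So there is a signed measure $\lambda'$ on those points such that $\lambda+\lambda'$ annihilates all of $\mathcal F$.

Let $\mu$ equal $|\lambda|$ on the slice and give mass $T$ to each remaining point. Let $g$ be a contrast that restricts to the indicator of the slice. For every $f\in\mathcal F$,
$$\int z_b^{-1}d\lambda=\int\frac{g-z_bf}{z_b}\,d(\lambda+\lambda')\le\Big(\int\frac{(g-z_bf)^2}{z_b}\,d\mu\Big)^{1/2}\Big(\int z_b^{-1}d|\lambda|+O(1/T)\Big)^{1/2}.$$
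Hence $e(\mathcal F;\mu,b,g)>\delta$ for large $T$.

For $F=\Phi\circ\eta$, the space $F_*$ in Lemma 3.1 restricts to a subspace of $\mathcal F$. Apply that lemma and let $\delta',\delta\uparrow1/\cosh(D\alpha)$. This gives $\liminf\rho_k^{\rm post}\ge\coth^2(D\alpha)$.

Finally, $D_\varepsilon$ is the least $D$ with $\coth^2(D\alpha)\le1+\varepsilon$. Lemma 2.2(a) gives $k^{\rm post}(\varepsilon)=O(m^{D_\varepsilon})$. If $D_\varepsilon\ge2$, the lower bound at degree $D_\varepsilon-1$ excludes $o(m^{D_\varepsilon})$ along any subsequence. If $D_\varepsilon=1$, feasibility in Lemma 2.1 already requires $k\ge m$. $\blacksquare$

## 4 Numerical Illustration

The experiments of Chow [2022] use two classes, balanced training data, and test proportions from $0.05$ to $0.95$. The table evaluates Theorem 3.3 for these designs. The entries are worst cases over class distributions, and no simulation is involved. They follow from the Gauss transformation [Beckermann and Townsend, 2017, proof of Theorem 3.1], which gives
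$$\rho_{2k}=\frac{(1+\sqrt{\rho_k})^2}{4\sqrt{\rho_k}}.$$

| Test fraction $\tau$ | $\kappa$ | $k=1$ | $k=2$ | $k=4$ |
|---|---|---|---|---|
| 0.2 | 27.3 | 7.34 | 1.27 | 1.004 |
| 0.5 | 50.1 | 13.0 | 1.47 | 1.009 |
| 0.8 | 116.7 | 29.7 | 1.91 | 1.026 |

Four fixed features come within three percent of the efficiency bound in all three designs. Many classes behave very differently. For $\kappa=100$ and a ten percent tolerance, Theorem 3.5(a) gives $k^{\rm post}=\Theta(m^{10})$.

## 5 Conclusion

We have measured how far SELSE's dependence on a pilot estimate can be removed. With two classes, a few fixed features nearly replace it, and Theorem 3.3 gives the exact loss. With many classes, a pilot estimate reduces the number of averages from $m^{\Theta(\log(1/\varepsilon))}$ to $m$, for fixed $\kappa\ge2$.

These are worst-case statements, and our extremal examples have weakly separated classes. We have not found the sharp constant in Theorem 3.4. We also leave open whether oracle features can beat the staircase of Theorem 3.5(a) for $D\ge3$.

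## 6 Appendix

### 6.1 Lemmas

**Lemma 6.1 (Two Equioscillating Functions).** *Let $z_\theta(x)=1-x+\theta x$ and $\delta_k=2\sqrt{Z_k}/(1+Z_k)$. There are continuous functions $G$ on $[1/\kappa,\kappa]$ and $C$ on $[0,1]$ such that:*

*(i) $|G|\le\delta_k$, with equality and alternating signs at $k+1$ points;*

*(ii) $|C|\le1$, and $C(x_j)=(-1)^j$ at points $0=x_0<\dots<x_k=1$;*

*(iii) for each $\theta$, the function $x\mapsto(1-G(\theta)C(x))/z_\theta(x)$ is a linear combination of $1/z_{\theta_1},\dots,1/z_{\theta_k}$.*

### 6.2 Proofs

**Proof of Lemma 6.1.** Since $R(-\sigma)=1/R(\sigma)$, we can define a rational function $J$ by
$$J(\sigma^2)=\tfrac12\big(R(\sigma)+1/R(\sigma)\big).$$
It is a polynomial of degree $k$ divided by $\prod_i(\theta-\theta_i)$. Set $G(\theta)=1/J(\theta)$ and $C(x)=J(-(1-x)/x)$.

We have $G(\sigma^2)=2R(\sigma)/(1+R(\sigma)^2)$, so (i) follows from the alternation of $R$.

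As $t$ decreases from $\infty$ to $0$, the value $R(it)$ starts at $1$ and moves monotonically through $k$ half-turns of the unit circle. Its real part is $J(-t^2)$. This proves (ii).

For (iii), the case $\theta=\theta_i$ is immediate. Otherwise, use the homogeneous coordinates $(1-x,x)$. Then $1-G(\theta)C$ is a form of degree $k$ divided by $\prod_i z_{\theta_i}$, and it vanishes at the projective zero of $z_\theta$. After division by $z_\theta$, its numerator has degree $k-1$. The linear forms $z_{\theta_i}$ are pairwise nonproportional, so partial fractions give (iii). $\blacksquare$

**Proof of Lemma 2.1.** Let $g=c^\top\psi$ and $g_y=c^\top\psi_y$. By Le Cam's third lemma, regularity along a submodel requires
$$\int g\,\dot p_\pi+\sum_y\int g_y\,\dot p_y=c^\top\dot\pi.$$
Shifts of $\pi$ show that $f=g+c^\top\pi$ satisfies $\mathbb E_y[f]=c_y$ for every $y$.

A tilt of $p_y$ by a bounded, centered $h$ gives $\mathbb E_y[(g_y+\pi_yg)h]=0$. Hence $g_y=-\pi_y(f-c_y)$ almost surely under $p_y$. The asymptotic variance is therefore $\mathrm{AV}(f)\ge V_F(c)$.

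Conversely, let $\phi$ be a basis of $F^+$ modulo constants. The optimally weighted two-step generalized method of moments [Hansen, 1982], applied to $\mathbb E_\pi[\phi]=\sum_y\pi_y\mathbb E_y[\phi]$, attains the minimum. Both steps use the test set only through $\widehat{\mathbb E}^{\rm te}[\phi]$, because the required covariances can be estimated from the training data and the first step. $\blacksquare$

**Proof of Lemma 2.2.** Fix $c$. Let $(X,Y)$ have density $\beta_yp_y(x)$, and put $\|g\|_b^2=\mathbb E[b_Yg(X,Y)^2]$. Norms and inner products without a subscript refer to $b=\mathbf 1$.

If $\mathbb E_y[f]=c_y$ for all $y$, then $\mathrm{AV}(f)$ is a positive multiple of $\|f(X)-c_Y\|_b^2$ plus a nonnegative term that does not depend on $f$. Let $U_F$ and $U$ be the minima of this squared norm over feasible $f$ in $F^+$ and in $L^2$. When $U>0$, we have $V_F(c)/V(c)\le U_F/U$.

The unrestricted minimizer $f_b$ minimizes $\mathbb E[z_b(\eta)f^2]$ subject to $\mathbb E[\eta_yf]=\beta_yc_y$. It therefore has the form $\langle a,\eta\rangle/z_b(\eta)$. Put $r_b=f_b(X)-c_Y$ and $r=r_{\mathbf 1}$.

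If $r=0$, the same function is optimal for every $b$. Both feature families contain it, up to a constant, and there is no loss. So assume $r\ne0$. Define
$$\mathcal H_F=\{f(X)-tc_Y:\ t\in\mathbb R,\ f\in F^+,\ \mathbb E_y[f]=tc_y\text{ for all }y\},$$
and define $\mathcal H$ in the same way with $f\in L^2$. Then $\mathcal H=\mathbb Rr\oplus\mathcal N$ orthogonally, where $\mathcal N$ consists of the functions of $X$ orthogonal to $\eta_0,\dots,\eta_m$. For $g\in\mathcal H$, the coefficient $t$ equals $\langle r,g\rangle/\|r\|^2$.

Let $B_b$ be multiplication by $b_Y$ followed by orthogonal projection onto $\mathcal H$. It is self-adjoint on $\mathcal H$, with spectrum in $[\min_y b_y,\max_y b_y]$. Optimality of $r_b$ gives $B_br_b\perp\mathcal N$, so $g_b:=B_b^{-1}r$ is a multiple of $r_b$.

Now $1/U_F$ is the supremum of $t^2/\|g\|_b^2$ over $\mathcal H_F$, and $t$ is proportional to $\langle g_b,g\rangle_b$. Hence
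$$\frac U{U_F}=1-\min_{g\in\mathcal H_F}\frac{\|g_b-g\|_b^2}{\|g_b\|_b^2}.\tag{8}$$

*(a)* Let $\mathcal H_j$ be the space $\mathcal H_F$ for the polynomials of degree $j$. Then $r\in\mathcal H_1$. For $g=f(X)-tc_Y\in\mathcal H_j$,
$$\mathbb E[b_Yg\mid X]=z_b(\eta)f-t\sum_yb_yc_y\eta_y$$
is a polynomial of degree at most $j+1$. Projecting it onto $\mathcal N$ subtracts a linear function of $\eta$. Thus $B_b\mathcal H_j\subset\mathcal H_{j+1}$.

Let $q$ be the Chebyshev polynomial of degree $D$ for $[1,\kappa]$, normalized by $q(0)=1$. Then $|q|\le1/\cosh(D\alpha)$ on that interval, and
$$g_b-q(B_b)g_b\in\operatorname{span}\{r,B_br,\dots,B_b^{D-1}r\}\subset\mathcal H_D.$$
The spectral theorem and (8) give $U/U_F\ge1-\cosh^{-2}(D\alpha)=\tanh^2(D\alpha)$.

*(b)* Take $b=(1,\theta)$. Then $B_b=z_\theta(B)$, where $B$ is multiplication by $Y$ followed by projection onto $\mathcal H$. The spectrum of $B$ lies in $[0,1]$.

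The space $F^+$ contains the minimizer for each $b=(1,\theta_i)$, so $\mathcal H_F$ contains each $z_{\theta_i}(B)^{-1}r$. By Lemma 6.1(iii), it also contains $g_b-G(\theta)C(B)g_b$. The spectral theorem and (8) give $U/U_F\ge1-\delta_k^2$. $\blacksquare$

**Proof of Lemma 3.1.** First add a small mass to $\mu$ at every vertex of $\mathbb S$. This can only increase the numerator of $e^2$. It changes the denominator by an arbitrarily small factor, uniformly over $b$ and $g\in\mathcal G$. So we may assume that $\mu$ charges every vertex, at the cost of lowering $\delta$ slightly while keeping it above $\delta'$.

For small $t>0$, define the class distributions by
$$\beta_yp_y(dx)=t\,x_y\,\mu(dx)\quad\text{on }\mathbb S,$$
and put the remaining mass at $*$. They are linearly independent, and $\eta(x)=x$. There is a constant $K$ with $p_y(*)\ge1-Kt$ for all $y$.

Given $b$, choose $\pi\in\Delta_\kappa$ with $w_y(\pi)=\lambda b_y\beta_y$ for some $\lambda>0$. If $f(*)=0$, Cauchy–Schwarz shows that each variance in $\mathrm{AV}(f)$ lies between $1-Kt$ and $1$ times the corresponding second moment. Hence
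$$(1-Kt)\,\lambda t\int z_bf^2\,d\mu\le\mathrm{AV}(f)\le\lambda t\int z_bf^2\,d\mu.\tag{9}$$

Let $g=\langle v,\cdot\rangle$ and $I=\int g^2z_b^{-1}d\mu$. Define $f^\circ=g/z_b$ on $\mathbb S$ and $f^\circ(*)=0$, and put $c_y=\mathbb E_y[f^\circ]$. Then $\sum_y\beta_yv_yc_y=tI>0$. Since $\sum_y\beta_yv_y=0$, the vector $c$ is nonconstant. By (9), $V(c)\le\lambda tI$.

Suppose that $\rho=\rho(F,\mathbf p)$ is finite. Then some $f\in F^+$ has $\mathbb E_y[f]=c_y$ for all $y$ and $\mathrm{AV}(f)\le\rho\lambda tI$. Subtracting $f(*)$ changes neither $\mathrm{AV}(f)$ nor $\sum_y\beta_yv_y\mathbb E_y[f]$. We obtain $f_*\in F_*$ with
$$\int gf_*\,d\mu=I,\qquad\int z_bf_*^2\,d\mu\le\frac{\rho I}{1-Kt}.$$
Projecting $g/z_b$ onto the line spanned by $f_*$ gives
$$1-e(F_*;\mu,b,g)^2\ge\frac{1-Kt}{\rho}.$$
Choose $t$ small enough. This choice does not depend on $F$, $b$ or $g$. $\blacksquare$

**Proof of Lemma 3.2.** The continuous function
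$$u\longmapsto\max_b\big\{\mathbb E^b[u]^2-\delta^2\,\mathbb E^b[u^2]\big\}$$
has a positive minimum on the unit sphere of $W$. Let $g$ be the given contrast. Restricting $\nu$ to $\{|g|\ge a\}$ changes the measures defining $\mathbb E^b$ by $o(1)$ in total variation as $a\downarrow0$, uniformly in $b$. So the hypothesis persists for small $a$. Make this restriction, and put $d\mu=g^{-2}d\nu$.

Let $\dim\mathcal F\le k$. Some nonzero $u\in W$ satisfies $\int(uf/g)\,d\nu=0$ for all $f\in\mathcal F$. For every $b$ and every $f\in\mathcal F$,
$$\mathbb E^b[u]^2=\mathbb E^b\big[u\,(1-z_bf/g)\big]^2\le\mathbb E^b[u^2]\;\mathbb E^b\big[(1-z_bf/g)^2\big].$$
The infimum of the last factor over $f$ is $e(\mathcal F;\mu,b,g)^2$. Hence some $b$ gives $e(\mathcal F;\mu,b,g)>\delta$. Apply Lemma 3.1 and let $\delta'\uparrow\delta$. $\blacksquare$
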